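# A Short Proof of the LMI Condition for Linear Output Regulation under Poisson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the output regulation problem (ORP) for a linear time-invariant plant whose output is measured at the arrival times of a Poisson process. Basu, Ferrante and Fiacchini proposed a regulator made of a hybrid observer, a post-processing internal model and a stabilizer. They showed that the closed loop is mean exponentially stable (MES) if the continuously measured loop is Hurwitz and the observer gains solve a linear matrix inequality (LMI). Their proof rests on Dynkin's formula for piecewise deterministic Markov processes. We prove the result, under the same hypotheses, from one observation: the LMI makes the mean weighted energy at the end of a single truncated sampling interval nonincreasing in the truncation time. Fatou's lemma and Minkowski's inequality then finish the proof. No generator, moment equation or preliminary integrability estimate is needed, and the decay rate obtained is at least the original one.

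*Keywords:* Stochastic sampling, Output regulation, Hybrid observer, Linear matrix inequalities

## 1. Introduction

### 1.1. Background

In the ORP, a controller must stabilize a plant and drive a tracking error to zero, although an exosystem keeps generating references and disturbances. With continuous measurements, this is done by placing a model of the exosystem in the controller [2, 3]. For aperiodic measurements with bounded gaps, the internal model can be fed by a hybrid observer [4]. Basu, Ferrante and Fiacchini [1] carried this design over to Poisson sampling, where the gaps are unbounded. Their main result consists of an LMI condition for the decay of the observer error [1, Lemma 1] and the resulting closed-loop estimates [1, (36)–(37)].

The difficulty lies in passing from a matrix inequality to a bound on an expectation. Three routes are common for randomly sampled systems.

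- The first uses the extended generator and Dynkin's formula [5, 6, 7]. It is the route of [1], where the formula is quoted and its integrability hypothesis is checked through a pathwise growth bound.
- The second uses the differential equation for the second-moment matrix [8]. That equation must first be justified, for instance by stochastic calculus or by a small-time expansion with remainder estimates.
- The third uses the stability theory of Volterra equations with positive kernel [9].

All three begin with an exact evolution law for the expectation, although only an upper bound is required. For pure jump processes, upper bounds are classically obtained one jump at a time, following Feller's construction [10]. The closest argument to ours that we know is that of Piunovskiy and Zhang [11, Lemmas 1 and 2]. They bound the moment growth of a controlled pure jump process by a one-jump integral inequality and a backward induction on conditional expectations.

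### 1.2. Contributions

We give a self-contained proof of the main result of [1] that needs no evolution law. Its probabilistic part, Lemma 1 below, consists of differentiating one explicit scalar function, conditioning once, and applying Fatou's lemma. The rest of the loop is handled by the triangle inequality in $L^2$.

The tools are classical, and our contribution is the reduction of the theorem to them. The one-jump inequality adapts that of [11] to a state that flows between jumps. In place of the backward induction we use stopping and Fatou's lemma, a standard device of stochastic Lyapunov theory [12].

The argument also gives slightly more. Let $\gamma$ be the rate in a feasible LMI, and let $\beta>0$ be a decay rate of the continuously measured loop. The closed-loop rate stated in [1] is $\min(2\beta,\gamma/2)$, and the computation there requires $2\beta>\gamma$. We obtain $\min(2\beta,\gamma)$ whenever $2\beta\ne\gamma$, and every rate below $\gamma$ when $2\beta=\gamma$.

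Section 2 states the problem, and Section 3 derives the error dynamics. Section 4 contains the proof. Section 5 gives an example that can be checked by hand, and Section 6 concludes.

### 1.3. Notations

We write $\mathbb P$ for probability, $\mathbb E$ for expectation, and $s\wedge t=\min(s,t)$. The Euclidean norm and its induced matrix norm are $\|\cdot\|$, and $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$. We set $\operatorname{He}(A)=A+A^\top$. The operator $\operatorname{col}$ stacks its arguments, and $\bullet$ marks a block determined by symmetry. Inequalities between symmetric matrices refer to the semidefinite order. Numbered items of [1] are those of its arXiv version.

## 2. Problem Formulation

The plant and the exosystem are

$$\dot x_p=A_px_p+B_pu+E_pw,\qquad e_p=C_px_p-F_pw,\qquad \dot w=Sw,\tag{1}$$

where $e_p\in\mathbb R^p$ and all eigenvalues of $S$ lie on the imaginary axis.

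The error $e_p$ is measured at times $t_1<t_2<\cdots$. With $t_0=0$, the gaps $\delta_k=t_{k+1}-t_k$ are independent and satisfy

$$\mathbb P[\delta_k>s]=e^{-\lambda s},\qquad s\ge0,\tag{2}$$

for some $\lambda>0$. In particular, $t_k\to\infty$ almost surely. Initial states are deterministic. Trajectories are right-continuous, so the value at $t_k$ is the value after the reset.

A system with state $x$ is *MES with rate* $\gamma_0>0$ if, for some $c$,

$$\mathbb E\|x(t)\|^2\le ce^{-\gamma_0t}\|x(0)\|^2\qquad\text{for all }t\ge0\text{ and all }x(0).$$

**Problem 1.** Find a regulator such that (i) the closed loop is MES when $w=0$, and (ii) for every $w(0)$, the deviation of the closed loop from its steady state is MES and $\mathbb E[e_p(t)]\to0$.

## 3. Solution Outline

We recall the regulator and the coordinates of [1]. The internal model and the stabilizer are

$$\dot z=G_1z+G_2\hat e_p,\qquad \dot\zeta=A_\zeta\zeta+B_\zeta Kz,\qquad u=C_\zeta\zeta+D_\zeta Kz,$$

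where $\hat e_p$ is an estimate of $e_p$. The state $x_\alpha=\operatorname{col}(x_p,\zeta,z)\in\mathbb R^n$ then obeys

$$\dot x_\alpha=\mathfrak Ax_\alpha+\mathfrak B\hat e_p+E_\alpha w,\qquad e_p=Hx_\alpha-F_pw,\tag{3}$$

with

$$\mathfrak A=\begin{bmatrix}A_p&B_pC_\zeta&B_pD_\zeta K\\0&A_\zeta&B_\zeta K\\0&0&G_1\end{bmatrix},\quad \mathfrak B=\begin{bmatrix}0\\0\\G_2\end{bmatrix},\quad E_\alpha=\begin{bmatrix}E_p\\0\\0\end{bmatrix},\quad H=\begin{bmatrix}C_p&0&0\end{bmatrix}.$$

In [1], $\mathfrak B$ and $H$ are called $\mathfrak B_c$ and $\mathsf H_2$. The continuously measured loop, in which $\hat e_p=e_p$, has state matrix $\mathfrak A_c=\mathfrak A+\mathfrak BH$. Under sampling, the estimate comes from the hybrid observer

$$\dot\chi_1=\mathfrak A_c\chi_1+Q\chi_2,\qquad \dot\chi_2=W\chi_2,\qquad \hat e_p=H\chi_1.\tag{4}$$

At each sampling time, $\chi_2$ is reset to $e_p-H\chi_1$. No other state jumps.

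As in [1], the steady state is defined through the regulator equations.

**Property 1.** There is a matrix $X$ with $XS=\mathfrak AX+E_\alpha$ and $HX=F_p$.

The internal model is chosen to guarantee this. The pair $(G_1,G_2)$ is a *$p$-copy internal model* if $G_1=\operatorname{diag}(\Gamma_1,\dots,\Gamma_p)$ and $G_2=\operatorname{diag}(g_1,\dots,g_p)$, where each $(\Gamma_i,g_i)$ is a controllable single-input pair and the characteristic polynomial of $\Gamma_i$ annihilates $S$. The next fact is classical [2, Chapter 1], and we prove it for completeness.

**Property 2.** If $(G_1,G_2)$ is a $p$-copy internal model and $\mathfrak A_c$ is Hurwitz, then Property 1 holds.

*Proof.* The spectra of $S$ and $\mathfrak A_c$ are disjoint, so the Sylvester equation $XS-\mathfrak A_cX=E_\alpha-\mathfrak BF_p$ has a solution. With $Y=HX-F_p$, it reads $XS=\mathfrak AX+E_\alpha+\mathfrak BY$. It remains to show that $Y=0$.

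The rows $Z$ of $X$ belonging to the $i$-th copy satisfy $ZS=\Gamma_iZ+g_iY_i$, where $Y_i$ is the $i$-th row of $Y$. Let $\pi$ be the characteristic polynomial of $\Gamma_i$, and let $d$ be its degree. By controllability, some row vector $v$ satisfies $v\Gamma_i^jg_i=0$ for $j<d-1$ and $v\Gamma_i^{d-1}g_i=1$. Repeated multiplication by $S$ gives $vZS^j=v\Gamma_i^jZ$ for $j<d$, and $vZS^d=v\Gamma_i^dZ+Y_i$. Hence $0=vZ\pi(S)=v\pi(\Gamma_i)Z+Y_i=Y_i$. ∎

Under Property 1, define

$$\tilde x_\alpha=x_\alpha-Xw,\qquad \tilde\chi_1=\tilde x_\alpha-\chi_1,\qquad \tilde\chi_2=\chi_2-H\tilde\chi_1,$$

and put $\tilde\chi=\operatorname{col}(\tilde\chi_1,\tilde\chi_2)$ and $\tilde x=\operatorname{col}(\tilde x_\alpha,\tilde\chi)$. Then (3) becomes

$$\dot{\tilde x}_\alpha=\mathfrak A_c\tilde x_\alpha-\mathfrak BH\tilde\chi_1,\qquad e_p=H\tilde x_\alpha.\tag{5}$$

Subtracting (4) gives $\dot{\tilde\chi}_1=\mathfrak A\tilde\chi_1-Q\chi_2$. Therefore $\dot{\tilde\chi}_2=R\chi_2-H\mathfrak A\tilde\chi_1$, where $R=W+HQ$. A reset sets $\chi_2$ to $H\tilde\chi_1$, so it sets $\tilde\chi_2$ to zero. Substituting $\chi_2=H\tilde\chi_1+\tilde\chi_2$, we obtain

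$$\dot{\tilde\chi}=M\tilde\chi\ \text{ between samples},\qquad \tilde\chi(t_k)=N\tilde\chi(t_k^-)\quad(k\ge1),\tag{6}$$

where

$$M=\begin{bmatrix}\mathfrak A-QH&-Q\\RH-H\mathfrak A&R\end{bmatrix},\qquad N=\begin{bmatrix}I_n&0\\0&0_p\end{bmatrix}.$$

## 4. Main Results

We first treat the observer error. The statement is that of [1, Lemma 1].

**Lemma 1.** *Let the sampling be as in Section 2. Suppose that $\gamma>0$, $P_1>0$, $P_2>0$, $\bar Q$ and $\bar R$ satisfy*

$$\mathcal M:=\begin{bmatrix}\operatorname{He}(P_1\mathfrak A-\bar QH)+\gamma P_1&-\mathfrak A^\top H^\top P_2+H^\top\bar R^\top-\bar Q\\ \bullet&\operatorname{He}(\bar R)+(\gamma-\lambda)P_2\end{bmatrix}\le0.\tag{7}$$

*Set $Q=P_1^{-1}\bar Q$, $W=P_2^{-1}\bar R-HQ$, $P=\operatorname{diag}(P_1,P_2)$ and $\kappa=\lambda_{\max}(P)/\lambda_{\min}(P)$. Then every solution of (6) satisfies*

$$\mathbb E\|\tilde\chi(t)\|^2\le\kappa e^{-\gamma t}\|\tilde\chi(0)\|^2,\qquad t\ge0.\tag{8}$$

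*Proof.* Since $\bar Q=P_1Q$ and $\bar R=P_2R$, block multiplication gives

$$\mathcal M=\operatorname{He}(PM)+(\gamma-\lambda)P+\lambda N^\top PN.$$

Let $V(x)=x^\top Px$ and $U(s)=e^{\gamma s}V(\tilde\chi(s))$.

Start from a state $x$, and stop at time $r$ or at the first sample, whichever comes first. By (2), the mean of $U$ at that moment is

$$\varphi_x(r)=e^{(\gamma-\lambda)r}V(e^{Mr}x)+\int_0^r\lambda e^{(\gamma-\lambda)s}V(Ne^{Ms}x)\,ds.\tag{9}$$

With $y=e^{Mr}x$, its derivative is

$$\varphi_x'(r)=e^{(\gamma-\lambda)r}\,y^\top\mathcal My\le0.$$

Hence $\varphi_x(r)\le\varphi_x(0)=V(x)$.

Now fix $t$. The gaps $\delta_0,\dots,\delta_{k-1}$ determine $t_k$ and $\tilde\chi(t_k)$, and $\delta_k$ is independent of them. So, on the event $\{t_k\le t\}$,

$$\mathbb E\big[U(t\wedge t_{k+1})\,\big|\,\delta_0,\dots,\delta_{k-1}\big]=e^{\gamma t_k}\varphi_{\tilde\chi(t_k)}(t-t_k)\le U(t_k).\tag{10}$$

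On $\{t_k>t\}$, both $t\wedge t_k$ and $t\wedge t_{k+1}$ equal $t$. Thus $\mathbb E\,U(t\wedge t_k)$ is nonincreasing in $k$. Almost surely, $U(t\wedge t_k)=U(t)$ for all large $k$. Since $U\ge0$, Fatou's lemma gives $\mathbb E\,U(t)\le U(0)$, which implies (8). ∎

The remaining dynamics (5) form a stable linear system driven by the observer error.

**Theorem 1.** *Assume the hypotheses of Lemma 1, and let $\|e^{\mathfrak A_ct}\|\le ae^{-\beta t}$ for all $t\ge0$, with $a,\beta>0$. Assume Property 1, which is automatic for a $p$-copy internal model. If $2\beta\ne\gamma$, let $\gamma_0=\min(2\beta,\gamma)$. Otherwise, let $\gamma_0$ be any number in $(0,\gamma)$. Then there is a constant $c$ such that, for all initial states and all $t\ge0$,*

$$\mathbb E\|\tilde x(t)\|^2\le ce^{-\gamma_0t}\|\tilde x(0)\|^2,\qquad \mathbb E\|e_p(t)\|\le\sqrt c\,\|H\|e^{-\gamma_0t/2}\|\tilde x(0)\|.\tag{11}$$

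*In particular, (11) always holds with the rate $\min(2\beta,\gamma/2)$, and the regulator solves Problem 1.*

*Proof.* Let $b=\|\mathfrak BH\|$. Apply variation of constants to (5), followed by Minkowski's integral inequality and (8). This gives

$$\|\tilde x_\alpha(t)\|_{L^2}\le ae^{-\beta t}\|\tilde x_\alpha(0)\|+ab\sqrt\kappa\,J(t)\|\tilde\chi(0)\|,\tag{12}$$

where

$$J(t)=\int_0^te^{-\beta(t-s)-\gamma s/2}\,ds=e^{-\min(\beta,\gamma/2)t}\int_0^te^{-|\beta-\gamma/2|s}\,ds.$$

The last integral is bounded in $t$ if $2\beta\neq\gamma$, and equals $t$ otherwise. In both cases, $J(t)\le J_0e^{-\gamma_0t/2}$ for some constant $J_0$. Squaring (12) and adding (8) gives the first bound in (11), with

$$c=\max\big(2a^2,\ \kappa+2a^2b^2\kappa J_0^2\big).\tag{13}$$

The second bound follows from $e_p=H\tilde x_\alpha$ and the Cauchy–Schwarz inequality. This settles part (ii) of Problem 1. When $w=0$, the vector $\tilde x$ is an invertible linear function of the closed-loop state $(x_\alpha,\chi_1,\chi_2)$, which gives part (i). ∎

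This completes the proof of the main result of [1]. The rest of the section records by-products.

**Remark 1 (the constant).** If $2\beta>\gamma$, the Cauchy–Schwarz inequality gives

$$J(t)^2\le\frac{te^{-\gamma t}}{2\beta-\gamma}\le\frac{2e^{-\gamma t/2}}{e\gamma(2\beta-\gamma)}.$$

For the rate $\gamma/2$, the constant (13) can therefore be taken as

$$c=\max\Big(2a^2,\ \kappa+\frac{4a^2b^2\kappa}{e\gamma(2\beta-\gamma)}\Big).$$

The constant printed in [1] has $b$ in place of $b^2/\gamma$. The difference comes from two slips there: a norm is not squared in [1, (34)], and a factor $1/\gamma$ is missing from the scalar inequality before [1, (35)]. We recover the corrected constant and make no claim about the printed one.

**Remark 2 (other sampling laws).** Lemma 1 and Theorem 1 extend to dependent gaps whose hazard rate is at least $\lambda$. Precisely, suppose that $t_k\to\infty$ almost surely. Suppose also that, given the earlier gaps, $\delta_k$ has a density $f$ and a survival function $\bar F$ with $f\ge\lambda\bar F$. Both may depend on $k$ and on the earlier gaps.

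In (9), replace $e^{-\lambda r}$ by $\bar F(r)$ and $\lambda e^{-\lambda s}$ by $f(s)$. For almost every $r$, with $y=e^{Mr}x=\operatorname{col}(y_1,y_2)$,

$$\varphi_x'(r)=e^{\gamma r}\Big[\bar F(r)\,y^\top\mathcal My-\big(f(r)-\lambda\bar F(r)\big)\,y_2^\top P_2y_2\Big]\le0.$$

Since $\varphi_x$ is locally absolutely continuous, it is nonincreasing. The rest of both proofs is unchanged.

Dynkin's formula, quoted as Theorem 1 in [1], was not used above. It too follows from (9), and its integrability hypothesis can be dropped.

**Proposition 1.** *Consider (6) with the sampling of Section 2. For a continuously differentiable $V:\mathbb R^{n+p}\to\mathbb R$, let $\mathfrak UV(y)=\nabla V(y)^\top My+\lambda\big(V(Ny)-V(y)\big)$. Then, for all $t\ge0$,*

$$\mathbb E\,V(\tilde\chi(t))=V(\tilde\chi(0))+\mathbb E\int_0^t\mathfrak UV(\tilde\chi(s))\,ds.$$

*Proof.* Since $\|N\|\le1$, we have $\|\tilde\chi(s)\|\le e^{\|M\|t}\|\tilde\chi(0)\|$ on $[0,t]$. Thus $V(\tilde\chi(s))$ and $\mathfrak UV(\tilde\chi(s))$ have deterministic bounds there.

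Define $\varphi_x$ by (9), with this $V$ and with $\gamma=0$. Then $\varphi_x'(s)=\mathbb P[\delta_0>s]\,\mathfrak UV(e^{Ms}x)$, so

$$\varphi_x(r)-V(x)=\mathbb E\int_0^{r\wedge\delta_0}\mathfrak UV(e^{Ms}x)\,ds.$$

Conditioning as in the equality in (10) yields

$$\mathbb E\big[V(\tilde\chi(t\wedge t_{k+1}))-V(\tilde\chi(t\wedge t_k))\big]=\mathbb E\int_{t\wedge t_k}^{t\wedge t_{k+1}}\mathfrak UV(\tilde\chi(s))\,ds.$$

Sum over $0\le k<m$, and let $m\to\infty$ by bounded convergence. ∎

## 5. Illustrative Example

Consider $\dot x_p=-3x_p+u+w$ and $e_p=x_p-w$, with constant $w$. Use the internal model $\dot z=\hat e_p$ and the static stabilizer $u=-2z$. Then

$$\mathfrak A=\begin{bmatrix}-3&-2\\0&0\end{bmatrix},\qquad \mathfrak A_c=\begin{bmatrix}-3&-2\\1&0\end{bmatrix},\qquad H=\begin{bmatrix}1&0\end{bmatrix}.$$

The eigenvalues of $\mathfrak A_c$ are $-1$ and $-2$, so we may take $\beta=1$. The choice

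$$\gamma=4,\qquad P_1=\begin{bmatrix}5&2\\2&1\end{bmatrix},\qquad P_2=1,\qquad \bar Q=\begin{bmatrix}8\\2\end{bmatrix},\qquad \bar R=5$$

gives $Q=\operatorname{col}(4,-6)$, $W=1$ and

$$\mathcal M=\begin{bmatrix}-26&-10&0\\-10&-4&0\\0&0&14-\lambda\end{bmatrix}.$$

Thus (7) holds for every $\lambda\ge14$, even though the observer is unstable between samples.

Theorem 1 gives the closed-loop rate $\gamma_0=2$. This rate is exact, because $\tilde\chi(0)=0$ implies $\tilde x_\alpha(t)=e^{\mathfrak A_ct}\tilde x_\alpha(0)$. The computation in [1] applies only after $\gamma$ is lowered below $2\beta=2$, and then certifies only rates below $1$.

## 6. Conclusions

We have reproved that the regulator of [1] solves the linear ORP under Poisson sampling, provided that it contains an internal model, the continuously measured loop is Hurwitz, and the observer gains come from a solution of (7). The LMI is used once, to fix the sign of the derivative of the explicit function (9). Fatou's lemma extends this one-interval estimate to all times, and Minkowski's inequality transfers it to the plant. As in [1], the condition is sufficient, and its necessity is not addressed.
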